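# The Minimax Price of Location Trace Privacy Under Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional inferential privacy (CIP) hides each point of a location trace, to within a radius $r$, from an adversary with a Gaussian process prior. Existing CIP mechanisms add Gaussian noise, whose variance must grow linearly in the Rényi order $\lambda$. We determine how much any other mechanism can gain in the worst case over kernels. We treat $n$ scalar locations with an unknown mean and a known kernel of constant variance $\sigma^2$, for $\varepsilon\le1$ and $2\le\lambda\le\infty$.

Our upper and lower bounds on the mean squared error of protecting every location match up to a universal factor. They also match in the leading constant when the error is large compared with $(r/\varepsilon)^2$. For pure privacy, with $S=(\varepsilon\sigma/r)^2\ge1$ and $n/S\to\infty$, the optimal error per point is $(2+o(1))(r/\varepsilon)^2\log(n/S)$. The optimal mechanism hides the scale of its noise in the adversary's uncertainty about the trace. The lower bound shows that no mechanism makes better use of that uncertainty.

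## 1 Introduction

A location trace reveals a sensitive point in two ways: through the released value of that point, and through all the points correlated with it. Meehan and Chaudhuri (2021) account for both with conditional inferential privacy. Under CIP, two hypotheses about a sensitive location that are within $r$ of each other must induce nearly the same distribution on the whole release. For Gaussian process (GP) priors, they choose the covariance of an additive Gaussian noise by semidefinite programming, and they use it to protect all locations of a trace at once.

CIP measures closeness by a Rényi divergence of order $\lambda$. Raising $\lambda$ makes a large change in the adversary's beliefs less likely. Taking $\lambda=\infty$ rules it out, and gives the pure Pufferfish guarantee of Kifer and Machanavajjhala (2014). We ask what these stronger guarantees must cost. Three natural approaches show where the difficulty lies.

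**Approach A:** optimize Gaussian noise. Whatever its covariance, the error per point is at least $\lambda r^2/(2\varepsilon)$. This is unbounded in $\lambda$.

**Approach B:** add Laplace noise for each secret. Changing one location shifts the conditional mean of the trace along one direction. A Laplace variable along that direction gives the location pure privacy with error at most $2(r/\varepsilon)^2$. With $n$ correlated locations, however, the $n$ noises overlap and their variances add.

**Approach C:** multiply Gaussian noise by one random scale. A suitable scale makes every linear functional of the noise Laplace, so one draw appears to serve all secrets. But the adversary can estimate the scale from the rest of the release, and given the scale the noise is Gaussian again.

The attack on Approach C is harder under CIP than under differential privacy. The adversary does not know the rest of the trace, so they cannot subtract it and inspect the noise. The optimal error turns out to depend on the number of dimensions in which the prior can conceal a noise scale.

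**Contributions:** We work with scalar traces, kernels of constant variance, $\varepsilon\le1$ and $\lambda\ge2$.

- We give a formula for the worst-case error of protecting all locations, as a function of $n,\sigma,r,\varepsilon$ and $\lambda$ (Theorem 3.1). It identifies the order at which Gaussian noise stops being asymptotically minimax.
- We prove the lower bound for all mechanisms, including biased and data-dependent ones (Theorem 3.2). It remains sharp when the prior variance exceeds the noise variance by a power of $n$.
- We attain the bound with an explicit additive mechanism that needs only a spectral decomposition of the kernel (Theorem 4.1).

The hard kernels are sample correlation matrices. For the RBF kernel the error stays bounded even at $\lambda=\infty$ (Proposition 5.1).

## 2 Preliminaries and Problem Setting

A trace is a vector $X\in\mathbb R^n$, for example one coordinate of a trajectory. A mechanism is any Markov kernel $\mathcal A$ from $\mathbb R^n$ to $\mathbb R^n$, and $Z=\mathcal A(X)$ is the release. The letters $c,C$ and the notation $O(\cdot)$ refer to universal positive constants. All proofs are in the Appendix.

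### 2.1 Priors, Secrets and Utility

Let $\Sigma$ be positive semidefinite with every diagonal entry equal to $\sigma^2>0$. Its *GP conditional prior class* is $\{\mathcal N(\mu,\Sigma):\mu\in\mathbb R^n\}$. Conditioning on $X_i=s$ always refers to the usual Gaussian conditional law. We write
$$D_\lambda(P\|Q)=\frac1{\lambda-1}\log \mathbb E_Q\Big(\frac{dP}{dQ}\Big)^\lambda ,$$
and $D_\infty$ for the max divergence.

**Definition 2.1** *(CIP for all basic secrets).* A mechanism is $(\varepsilon,\lambda)$-CIP with radius $r$ if, for every prior in the class, every $i$, and all $|s-s'|\le r$,
$$D_\lambda\big(\mathrm{Law}(Z\mid X_i=s)\,\big\|\,\mathrm{Law}(Z\mid X_i=s')\big)\le\varepsilon .$$

The error of a mechanism is
$$\mathrm{MSE}(\mathcal A)=\sup_\mu\frac1n\,\mathbb E_{X\sim\mathcal N(\mu,\Sigma)}\|\mathcal A(X)-X\|^2 .$$
Let $\mathrm{OPT}(\Sigma)$ be its infimum over CIP mechanisms. **Throughout, $0<\varepsilon\le1$ and $2\le\lambda\le\infty$.** We use two dimensionless parameters,
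$$\kappa=\lambda\varepsilon,\qquad S=(\varepsilon\sigma/r)^2 .$$

### 2.2 Additive Noise

The best Gaussian mechanism for all basic secrets has a closed form. It is the kernel-shaped noise of Hall et al. (2013).

**Proposition 2.1** *(Gaussian baseline).* For $\lambda<\infty$, the least error of a CIP mechanism that adds independent Gaussian noise is $\frac\kappa2(r/\varepsilon)^2$. It is attained by a noise covariance proportional to $\Sigma$.

In *normalized units* we measure length in multiples of $r/\varepsilon$, so that $r=\varepsilon$ and $\sigma^2=S$. Write $\Sigma=S\,UU^\top$, where $U\in\mathbb R^{n\times d}$ has rank $d$ and unit rows $u_1,\dots,u_n$. Let $P_i=I-u_iu_i^\top$. For a random vector $G\in\mathbb R^d$ and an independent $\xi\sim\mathcal N(0,I_d)$, set
$$Y_i=G+\sqrt S\,P_i\xi .$$
The second term is the adversary's remaining uncertainty given $X_i$. We call $G$ *admissible* if
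$$D_\lambda(Y_i+hu_i\,\|\,Y_i)\le\varepsilon\qquad\text{for all } i \text{ and } |h|\le\varepsilon. \tag{1}$$

**Lemma 2.2** *(Additive noise suffices).* In normalized units, if $G$ is admissible then $Z=X+UG$ is CIP. Moreover,
$$\mathrm{OPT}(\Sigma)=\inf_{G\text{ admissible}}\ \frac1n\sum_{i=1}^n\mathbb E\langle u_i,G\rangle^2 .$$

## 3 The Price of Conditional Inferential Privacy

Define
$$K=\max\Big\{1,\,S,\,\frac{S^2}{\kappa}\Big\},\qquad L=\log\Big(2+\frac nK\Big),\qquad m=\min\{\kappa,L\},$$
and
$$\Psi=\frac{2m}{(1+m/\kappa)^2}=\begin{cases}\kappa/2,&\kappa\le L,\\[4pt] \dfrac{2L}{(1+L/\kappa)^2},&\kappa>L.\end{cases}$$
Here $1/\infty=0$, and always $m/2\le\Psi\le2m$. The quantity $K$ is, roughly, the number of dimensions in which a noise scale can be concealed.

**Theorem 3.1** *(Minimax error).* Let $M=(\varepsilon/r)^2\sup_\Sigma\mathrm{OPT}(\Sigma)$, with the supremum over $n\times n$ covariance matrices with diagonal $\sigma^2$. For all $n,\sigma,r$, all $\varepsilon\le1$ and all $2\le\lambda\le\infty$,
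$$cm\le M\le Cm$$
and
$$\Psi-C\sqrt{m\log(2+m)}\ \le\ M\ \le\ \Psi+C\sqrt m .$$
In particular, $M=(1+o(1))\Psi$ as $m\to\infty$, uniformly in the other parameters.

### 3.1 Properties

The following corollaries follow by substitution.

**Pure privacy:** At $\lambda=\infty$, prior variance acts by shortening the trace.

**Corollary 3.1.1.** Let $\lambda=\infty$ and $n'=n/\max\{1,S\}$. Then $M=\Theta(\log(2+n'))$, and $M=(2+o(1))\log n'$ as $n'\to\infty$.

So for long traces, the logarithm disappears only when $\sigma$ is of order $\sqrt n\,r/\varepsilon$ or larger.

**Optimality of Gaussian noise:** Proposition 2.1 applies to every choice of noise covariance, including the outputs of the semidefinite programs of Meehan and Chaudhuri.

**Corollary 3.1.2.** Let $\lambda<\infty$ and $m\to\infty$. If $\kappa\le L$, the best Gaussian mechanism is minimax up to a factor $1+o(1)$. If $\kappa>L$, its error exceeds the minimax error by the factor
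$$(1+o(1))\,\frac{(\kappa+L)^2}{4\kappa L}.$$

### 3.2 A Hard Gaussian Process Prior

**Theorem 3.2** *(Lower bound).* Suppose $m$ exceeds a universal constant. Let $d=\lceil Km^{14}\rceil$, draw $u_1,\dots,u_n$ independently and uniformly from the unit sphere of $\mathbb R^d$, and set $\Sigma_{ij}=\sigma^2\langle u_i,u_j\rangle$. With probability at least $3/4$,
$$\mathrm{OPT}(\Sigma)\ge(r/\varepsilon)^2\big(\Psi-C\sqrt{m\log m}\big).$$

Up to scale, $\Sigma$ is the uncentered sample correlation matrix of $d$ white-noise traces.

For every fixed noise vector $g$, the $n$ projections $\langle u_i,g\rangle$ have Gaussian-like tails down to frequency about $e^{-m}$. A mechanism can therefore produce heavier tails only by randomizing $\|G\|$. We construct a test that isolates one value of $\|G\|$ using only $P_iY_i$, which a change of secret does not move. For moderate $\kappa$, the test estimates $\|G\|$. For large $\kappa$ it may be impossible to estimate, and the test instead selects rare releases of unusually small norm. These two tests account for the terms $S^2/\kappa$ and $S$ in $K$.

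When $m$ is bounded, we use a bound that holds for every kernel.

**Lemma 3.3** *(Direct loss).* For every $\Sigma$ with constant diagonal, $\mathrm{OPT}(\Sigma)\ge\frac18(r/\varepsilon)^2\min\{\kappa,1\}$.

## 4 Optimal Privacy Mechanisms

For $\kappa\le L$, Proposition 2.1 already attains $\Psi$. For $\kappa>L$ we split the spectrum of the kernel.

On roughly $K$ leading eigendirections we use Approach C, since the prior conceals the scale there. On the others we use Gaussian noise, and add the Laplace variable of Approach B for each secret with a small probability. The remaining eigenvalues of $U^\top U$ are at most about $n/K$, so we can afford a probability of about $K/n$.

Define
$$\psi(\ell)=\max_{0\le y\le\ell}\frac{2y}{(1+y/\kappa)^2}.$$
Then $\psi(L)=\Psi$, and $\psi$ is $2$-Lipschitz. A standard Laplace variable has density $e^{-|x|}/2$.

> **Algorithm 1: Concealed Scale** (for $\kappa>L$)
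>
> **Input:** $X,\Sigma,r,\varepsilon,\lambda$. **Output:** $Z$.
>
> 1. Factor $\Sigma=\sigma^2UU^\top$, with $U\in\mathbb R^{n\times d}$ of rank $d$.
> 2. Set $b=\max\{80,\sqrt L/2\}$, $\ k=\min\{d,\lfloor K/b^4\rfloor\}$, $\ \ell=L+5\log b$, and
> $$w=\Big(\frac{\sqrt{\psi(\ell)}+11}{1-1/\lambda-20/b}\Big)^2 .$$
> 3. Let $\Pi$ project onto $k$ leading eigenvectors of $U^\top U$, and let $\Pi^\perp=I-\Pi$.
> 4. Draw independently: $W$ exponential with mean $2b^2$; $\ \xi',\xi''\sim\mathcal N(0,I_d)$; and for each $j\le n$, $B_j\sim\mathrm{Bernoulli}(e^{-\ell})$ and a standard Laplace $\Lambda_j$.
> 5. Set $G=\sqrt W\,\Pi\xi'+\sqrt w\,\Pi^\perp\big(\xi''+\sum_jB_j\Lambda_ju_j\big)$.
> 6. Return $Z=X+(r/\varepsilon)\,UG$.

**Theorem 4.1** *(Upper bound).* Let $\kappa>L$. For every $\Sigma$ with diagonal $\sigma^2$, Algorithm 1 is $(\varepsilon,\lambda)$-CIP and unbiased. At every index $i$,
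$$\mathbb E(Z_i-X_i)^2\le(r/\varepsilon)^2\big(\Psi+C\sqrt L\big).$$

The noise does not depend on $X$. If the timestamps are known in advance, it can be drawn beforehand and the trace released as it is recorded.

## 5 Examples

**How much does the prior help?** Take $S=n^\theta$ with $\theta\ge0$ fixed, and let $n\to\infty$. Theorem 3.1 gives the following values of $M$, with the logarithmic entries exact up to a factor $1+o(1)$.

| | $0\le\theta<\frac12$ | $\frac12<\theta<1$ | $\theta\ge1$ |
|---|---|---|---|
| $\lambda\varepsilon=\log^2n$ | $2(1-2\theta)\log n$ | $\Theta(1)$ | $\Theta(1)$ |
| $\lambda=\infty$ | $2(1-\theta)\log n$ | $2(1-\theta)\log n$ | $\Theta(1)$ |

Gaussian noise pays $\frac12\log^2n$ throughout the first row and cannot satisfy the second. In the middle column, the Rényi relaxation saves an unbounded factor over every pure mechanism, even though its order tends to infinity.

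**Is every kernel hard?** No. The RBF kernel, which Meehan and Chaudhuri fit to GPS data, has no logarithmic cost.

**Proposition 5.1** *(RBF priors).* Let $\Sigma_{ij}=\sigma^2\exp(-(t_i-t_j)^2/2l^2)$, with any timestamps and any length scale $l$. There is an $(\varepsilon,\infty)$-CIP mechanism with error at most $100(r/\varepsilon)^2$. Hence $\mathrm{OPT}(\Sigma)=\Theta\big((r/\varepsilon)^2\min\{\kappa,1\}\big)$.

## 6 Discussion

**Related Work.** Song et al. (2017), Pierquin et al. (2024) and Ding et al. (2026) calibrate noise for Pufferfish or Rényi Pufferfish privacy through transport distances. Yang et al. (2026) calibrate Gaussian noise to Gaussian and Gaussian mixture priors. The use of adversarial uncertainty to reduce noise appears in Bassily et al. (2013) and Chen and Ohrimenko (2023). These works give sufficient conditions for privacy. We know of no earlier minimax characterization over all mechanisms for CIP.

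When $S\to0$, condition (1) becomes differential privacy for linear queries. There, Hardt and Talwar (2010) obtained a logarithmic cost of pure privacy from random directions, and Nikolov et al. (2013) bounded the gap between pure and approximate privacy by polylogarithmic factors. Our hard instance follows Hardt and Talwar. Their volume argument constrains the total randomness in the release, so the prior alone satisfies it once $S$ exceeds a multiple of $\log n$. Theorem 3.2 gives the sharp pure bound for all $S=o(n)$.

The near-Gaussianity of typical projections goes back to Sudakov (1978). Dong et al. (2021) apply it to log-concave privacy noise, and Wei et al. (2026) also study the optimality of Gaussian noise in high dimension. Neither involves a prior.

Zou (2026) uses rare Laplace perturbations to obtain pure differential privacy. The case $\lambda=\infty$ of Lemma 7.4 is essentially Zou's smoothing lemma for a Gaussian density. The representation of the Laplace law as a Gaussian scale mixture is classical (Andrews and Mallows, 1974). Lemma 2.2 is a Hunt–Stein averaging argument, related to a reduction of Bhaskara et al. (2012). Lemma 7.3 is an estimate of the type used by Cruzeiro (1983) for flows. Expansions with independent Laplace coefficients, as in Proposition 5.1, are used by Lin and Reimherr (2023).

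**Conclusion.** We have found the worst-case cost of protecting every location under a GP prior of constant variance, for $\varepsilon\le1$ and every order $\lambda\ge2$. The lower-order constants are large, so we do not claim that Algorithm 1 improves on Gaussian noise at small orders. We do not treat compound secrets. Our hard kernels are not stationary, and it remains open whether stationary kernels on a regular grid can be equally hard.

## 7 Appendix

We use normalized units throughout, together with three standard facts.

**(F1)** Rényi divergence is nondecreasing in its order, additive over products, and nonincreasing under Markov kernels. On Euclidean spaces it is jointly lower semicontinuous under weak convergence (van Erven and Harremoës, 2014).

**(F2)** A chi-square variable with $j$ degrees of freedom satisfies
$$\Pr(\chi^2\le j-2\sqrt{jx})\le e^{-x},\qquad \Pr(\chi^2\ge j+2\sqrt{jx}+2x)\le e^{-x}$$
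(Laurent and Massart, 2000, Lemma 1).

**(F3)** Let $P_n$ be the empirical measure of $n>d$ independent samples from a law $P$ on $\mathbb R^d$. Put
$$\gamma=\frac1n\Big((d+1)\log\frac{2en}{d+1}+\log32\Big).$$
With probability at least $3/4$, every halfspace $E$ satisfies
$$|P_n(E)-P(E)|\le2\sqrt{\gamma\max\{P(E),P_n(E)\}} .$$
This is the Vapnik–Chervonenkis relative deviation bound (Boucheron et al., 2005, Theorem 5.1) combined with Sauer's lemma.

### 7.1 Proof of results

#### 7.1.1 Proof of Lemma 2.2 and Proposition 2.1

Write $X=\mu+V$ with $V=\sqrt S\,U\xi$. Given $V_i=s$, the vector $V$ has the law of
$$V_{i,s}=U(su_i+\sqrt SP_i\xi).$$
So $X+UG$ has the conditional law of $\mu+U(Y_i+su_i)$, and (1) implies CIP.

Conversely, let $\mathcal A$ be CIP with finite error. Draw $\mu\sim\mathcal N(0,T^2I_n)$. For fixed $v$, let $\nu_T^v$ be the law of $\mathcal A(\mu+v)-(\mu+v)$. It is the image of $\mathcal N(v,T^2I)$ under a Markov kernel that does not depend on $v$. Hence
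$$\mathrm{TV}(\nu_T^v,\nu_T^{v'})\le\|v-v'\|/T. \tag{2}$$
The mixture $\nu_T=\mathbb E\,\nu_T^V$ has second moment at most $n\,\mathrm{MSE}(\mathcal A)$. Along a sequence $T\to\infty$, it therefore converges weakly to the law of some $\tilde G$ with $\mathbb E\|\tilde G\|^2\le n\,\mathrm{MSE}(\mathcal A)$.

By (2), the law of $\mathcal A(\mu+V_{i,s})-\mu$ is within total variation $o(1)$ of $\mathrm{Law}(V_{i,s})*\nu_T$. So it converges weakly to the law of the independent sum $V_{i,s}+\tilde G$.

For $|s-s'|\le\varepsilon$, the divergence between the laws at $s$ and $s'$ is at most $\varepsilon$ for each fixed $\mu$. The same bound holds for the joint laws with $\mu$, hence for the mixtures, and by (F1) for the limits. Applying the pseudoinverse $U^+$ shows that $G=U^+\tilde G$ is admissible. Finally $\|UG\|\le\|\tilde G\|$, which proves the lemma.

For the proposition, suppose the Gaussian noise has variance $v_i$ at index $i$. The coordinate $Z_i$ alone gives divergence $\lambda\varepsilon^2/(2v_i)$, so $v_i\ge\kappa/2$. Conversely, $G\sim\mathcal N(0,\frac\kappa2I_d)$ is admissible, since $D_\lambda(G+hu_i\|G)=\lambda h^2/\kappa\le\varepsilon$. ∎

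#### 7.1.2 Proof of Lemma 3.3

Let $G$ be admissible and put $T=\langle u_i,G\rangle=\langle u_i,Y_i\rangle$. We may assume $T$ has finite variance. Let $\alpha=\min\{\lambda,\max\{2,1/\varepsilon\}\}$. Then $\alpha\ge2$, $(\alpha-1)\varepsilon\le1$ and $\alpha\varepsilon\ge\min\{\kappa,1\}$.

Let $p,q$ be densities of $T+\varepsilon$ and $T$ with respect to a common measure. Their divergence of order $\alpha$ is at most $\varepsilon$ in both directions. Apply $\cosh(jz)-1\ge j^2(\cosh z-1)$, valid for $j\ge1$, with $j=2\alpha-1$ and $z=\frac12\log x$. This gives
$$x^\alpha+x^{1-\alpha}-1-x\ge4\alpha(\alpha-1)(\sqrt x-1)^2 .$$
Set $x=p/q$ and integrate against $q$:
$$\int(\sqrt p-\sqrt q)^2\le\frac{2(e^{(\alpha-1)\varepsilon}-1)}{4\alpha(\alpha-1)}\le\frac\varepsilon\alpha .$$
With $t_0=\mathbb ET+\varepsilon/2$, Cauchy–Schwarz gives
$$\varepsilon^2=\Big(\int(t-t_0)(p-q)\Big)^2\le\frac\varepsilon\alpha\int2(t-t_0)^2(p+q)=\frac\varepsilon\alpha\big(4\operatorname{Var}T+\varepsilon^2\big).$$
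Thus $\operatorname{Var}T\ge(\alpha\varepsilon-\varepsilon^2)/4\ge\alpha\varepsilon/8$. ∎

#### 7.1.3 Proof of Theorem 3.2

All estimates in this proof hold for $m$ above a universal constant. Let $Q$ be the standard Gaussian upper tail, and let $\delta=m^{16}e^{-m}$.

**Lemma 7.1** *(Geometry of the prior).* With probability at least $3/4$, for every unit vector $\theta$ and every $y\ge0$,
$$\tfrac14Q(y)-\delta\ \le\ \tfrac1n\#\{i:\sqrt d\langle u_i,\theta\rangle\ge y\}\ \le\ 4Q(y)+\delta, \tag{3}$$
$$\frac dn\sum_i\langle u_i,\theta\rangle^2\ge1-\frac4m. \tag{4}$$

*Proof.* We have $n=K(e^L-2)\ge Ke^m/2$. So $(d+1)/n\le4m^{14}e^{-m}$, and (F3) holds with $\gamma\le Cm^{15}e^{-m}$. On that event, for all halfspaces,
$$\tfrac12P-2\gamma\le P_n\le2P+4\gamma,\qquad|P_n-P|\le2\sqrt\gamma .$$

For uniform $u$, the variable $A=\sqrt d\langle u,\theta\rangle$ has density proportional to $(1-y^2/d)^{(d-3)/2}$. Since $d\ge m^{14}$, this density is within a factor $2$ of the Gaussian density on $|y|\le\sqrt{2m}$. The even moments of $A$ are at most the Gaussian ones, so both laws give mass at most $e^{-m}$ to $(\sqrt{2m},\infty)$. This proves (3).

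Since $\mathbb EA^2=1$ and $\mathbb EA^4\le3$, we have $\mathbb E\min\{A^2,m\}\ge1-3/m$. Integrating tail probabilities shows that the empirical mean of $\min\{A^2,m\}$ differs from its expectation by at most $4m\sqrt\gamma\le1/m$. This proves (4). ∎

Fix such vectors. By (4), $U$ has rank $d$. Let $G$ be admissible with error $\mathcal E=\frac1n\sum_i\mathbb E\langle u_i,G\rangle^2$. We may assume $\mathcal E\le2m$, since $\Psi\le2m$. Write
$$T_i=\langle u_i,G\rangle,\qquad R=\frac{\|G\|^2}d,\qquad R_i=\frac{\|P_iG\|^2}d=R-\frac{T_i^2}d,\qquad\bar R=\mathbb ER .$$
By (4), $\bar R\le\mathcal E+9$, so $\bar R+1\le3m$.

**Step 1: two adjacent intervals.** Put
$$\eta=\sqrt{m\log m},\qquad y_2=m-16\log m,\qquad y_1=y_2-\eta,$$
so that $e^{-y_2}=\delta$. For a number $\rho\in[0,\bar R+1]$ to be chosen later, define
$$t_1=\sqrt{2y_1\rho},\qquad t_2=\sqrt{2y_2(\rho+3/m)},\qquad h=t_2-t_1,$$
and let $I_1=[t_1,t_2)$ and $I_2=I_1+h$. Then
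$$0<h\le\eta\sqrt{\frac\rho{2y_1}}+3=\eta\sqrt{\frac\rho{2m}}+O(\log m)=O(\eta). \tag{5}$$
Both intervals lie in $[0,3m]$. Therefore
$$T_i\in I_1\cup I_2\ \Longrightarrow\ 0\le R-R_i\le9m^{-12}. \tag{6}$$

For $y\ge1$ we have $ce^{-y}/\sqrt y\le Q(\sqrt{2y})\le e^{-y}/2$. So (3) gives, for every realization of $G$,
$$R\le\rho+3/m\ \Longrightarrow\ \tfrac1n\#\{i:T_i\ge t_2\}\le3e^{-y_2}, \tag{7}$$
$$\rho\le R\le\rho+3/m\ \Longrightarrow\ \tfrac1n\#\{i:T_i\in I_1\}\ge\frac{ce^{-y_1}}{\sqrt m}-4\delta\ge\frac{e^{-y_1}}m. \tag{8}$$
Both statements also hold when $G=0$.

**Step 2: the privacy constraint.** Let $\lambda'=\lambda/(\lambda-1)$, $N=\lceil h/\varepsilon\rceil$ and $p=(\lambda')^N$, with $p=1$ if $\lambda=\infty$. We have $\log p\le(h+1)/(\kappa-1)$ and $\kappa\ge m$. By (5),
$$0\le p-1\le\frac{h+O(\log m)}\kappa,\qquad p\le2. \tag{9}$$

For $0\le f\le1$ and $|h'|\le\varepsilon$, Hölder's inequality and (1) give the probability preservation bound of Mironov (2017),
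$$\mathbb Ef(Y_i+h'u_i)\le e^\varepsilon\big(\mathbb Ef(Y_i)^{\lambda'}\big)^{1/\lambda'} .$$
Applying it $N$ times with $h'=h/N$ yields
$$\mathbb Ef(Y_i+hu_i)\le e^{h+1}\big(\mathbb Ef(Y_i)^p\big)^{1/p}.$$

For a function $H:[0,\infty)\to[0,1]$, take $f(y)=H(\|P_iy\|^2)\,\mathbf 1\{\langle u_i,y\rangle\in I_2\}$. Write $H_i=H(\|P_iY_i\|^2)$ and
$$A_1=\frac1n\sum_i\mathbb E\big[H_i\mathbf 1\{T_i\in I_1\}\big],\qquad A_2=\frac1n\sum_i\mathbb E\big[H_i^p\,\mathbf 1\{T_i\in I_2\}\big].$$
Averaging over $i$ and using Jensen's inequality gives
$$A_1^p\le e^{p(h+1)}A_2. \tag{10}$$

**Step 3: isolating one scale.**

**Lemma 7.2** *(Scale selection).* There are $\rho\in[0,\bar R+1]$, a function $H$, and $z>0$ such that
$$A_1\ge z\,m^{-5}e^{-y_1},\qquad A_2\le Cz^pe^{-y_2}.$$

*Proof for $\kappa\le m^6$.* Here $S^2\le K\kappa\le d\,m^{-8}$, and so $S/d\le m^{-11}$. Consider the estimate
$$\hat R_i=\frac{\|P_iY_i\|^2-S(d-1)}d .$$
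Given $G$,
$$\hat R_i-R_i=2\sqrt{SR_i/d}\;N_0+\frac Sd\big(\chi^2-(d-1)\big),$$
where $N_0$ is standard normal and $\chi^2$ has $d-1$ degrees of freedom. By (F2), with conditional probability at least $1-e^{-2m}$, we have $|N_0|\le3\sqrt m$ and $|\chi^2-(d-1)|\le4\sqrt{dm}$. If also $T_i\in I_1\cup I_2$, then (6) gives
$$|\hat R_i-R|\le(1+R)\,m^{-3}. \tag{11}$$

By Markov's inequality, $\Pr(R\le\bar R+1)\ge1/(3m)$. Cover $[0,\bar R+1]$ by at most $4m^2$ intervals of length $1/m$. This yields $\rho\in[0,\bar R+1]$ with
$$\Pr(\rho\le R\le\rho+1/m)\ge\frac1{12m^3}.$$
Choose $H$ so that $H_i=\mathbf 1\{|\hat R_i-\rho|\le2/m\}$. Under (11), $R\in[\rho,\rho+1/m]$ implies $H_i=1$, and $H_i=1$ implies $R\le\rho+3/m$. By (7) and (8),
$$A_1\ge\frac{(1-e^{-2m})e^{-y_1}}{12m^4},\qquad A_2\le3e^{-y_2}+e^{-2m}.$$
The claim holds with $z=1$.

*Proof for $\kappa>m^6$.* The function $F(\tau)=-\log\mathbb Ee^{-\tau R}$ is concave and nondecreasing on $[0,\infty)$, with $F(0)=0$ and $F(\tau)\le\bar R\tau$. Put $\tau_0=2m^2$ and
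$$s_j=\frac{F(j\tau_0)-F((j-1)\tau_0)}{\tau_0},\qquad j\ge1 .$$
These slopes are nonincreasing and lie in $[0,\bar R]$. So some $j\le\lceil3m^2\rceil$ has $s_j-s_{j+1}\le1/m$.

Let $\tau=j\tau_0\le7m^4$. Let $\nu$ be the law of $G$ reweighted by the density $e^{F(\tau)-\tau R}$. Then
$$\mathbb E_\nu e^{\tau_0R}=e^{\tau_0s_j},\qquad\mathbb E_\nu e^{-\tau_0R}=e^{-\tau_0s_{j+1}} .$$
Set $\rho=\max\{0,s_{j+1}-1/m\}$. Two applications of Markov's inequality give
$$\nu\big(R\notin[\rho,\rho+3/m]\big)\le2e^{-2m}. \tag{12}$$

We now realize this reweighting by a function of the release. Since $2\tau S/d\le14m^{-10}$, the number $a=2\tau/(d-2\tau S)$ lies in $(0,4\tau/d]$. It satisfies $a/(1+aS)=2\tau/d$. Take $H(x)=e^{-ax/2}$. A Gaussian integral gives, for $q\ge1$,
$$\mathbb E[H_i^q\mid G]=(1+qaS)^{-(d-1)/2}\exp\Big(-\frac{qa\,d\,R_i}{2(1+qaS)}\Big).$$
For $q=1$, the exponent is $-\tau R_i\ge-\tau R$. For $q=p$ and $T_i\in I_2$, it is at most $-\tau R_i\le1-\tau R$, by (6). Put
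$$z=(1+aS)^{-(d-1)/2}e^{-F(\tau)},\qquad z'=(1+paS)^{-(d-1)/2}e^{-F(\tau)} .$$
Then (7), (8) and (12) give
$$A_1\ge\frac{z\,e^{-y_1}}{2m},\qquad A_2\le Cz'e^{-y_2}.$$

It remains to show $z'\le Cz^p$. If $\lambda=\infty$, then $p=1$ and $z'=z$. Otherwise we use
$$p\log(1+x)-\log(1+px)\le p(p-1)x^2/2\qquad(x\ge0),$$
which follows by differentiating in $x$. It gives
$$\log(z'/z^p)\le(p-1)\big(F(\tau)+da^2S^2\big).$$
Here $F(\tau)\le21m^5\le21\kappa/m$. Also, since $S^2\le K\kappa$,
$$da^2S^2\le16\tau^2S^2/d\le784\,\kappa\,m^{-6}.$$
By (9), $\log(z'/z^p)=O(\eta/m)$. ∎

**Step 4: conclusion.** Insert Lemma 7.2 into (10). The factor $z^p$ cancels, leaving
$$y_2\le p(y_1+h)+O(\log m).$$
Subtract $y_1$, and apply (9) and then (5):
$$\eta\le h\Big(1+\frac m\kappa\Big)+O(\log m)\le\eta\sqrt{\frac\rho{2m}}\Big(1+\frac m\kappa\Big)+O(\log m)=\eta\sqrt{\frac\rho\Psi}+O(\log m).$$
Hence $\rho\ge\Psi-O(\sqrt{m\log m})$. Since $\mathcal E\ge\bar R-9\ge\rho-10$, Lemma 2.2 completes the proof. ∎

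*Remark.* The singularity of this $\Sigma$ is inessential. Let $\Sigma_j\to\Sigma$ with the same diagonal. Section 7.1.1 supplies nearly optimal additive noises for the $\Sigma_j$. Along a subsequence with bounded error they have a weak limit, which is CIP for $\Sigma$ by (F1). So $\mathrm{OPT}(\Sigma)\le\liminf_j\mathrm{OPT}(\Sigma_j)$, and restricting to nonsingular kernels leaves $M$ unchanged.

#### 7.1.4 Proof of Theorem 3.1

If $\kappa\le L$, Proposition 2.1 gives $M\le\kappa/2=\Psi$. If $\kappa>L$, then $m=L\ge\log2$, and Theorem 4.1 (proved below) gives both upper bounds.

For $m$ above a large constant $m_1$, Theorem 3.2 gives both lower bounds. For $m\le m_1$, Lemma 3.3 gives $M\ge m/(8m_1)$, and $\Psi-C\sqrt{m\log(2+m)}\le0$ once $C$ is large enough. ∎

### 7.2 Derivation of Algorithm 1

For a random variable $\zeta$, write
$$[\zeta]_\kappa=\kappa^{-1}\log\mathbb Ee^{\kappa|\zeta|},$$
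and let $[\zeta]_\infty$ be the essential supremum of $|\zeta|$. If $Y$ has density $q$, its *score along a vector $v$* is $\partial_v\log q(Y)$. We bound the privacy loss by the score, and then bound the score of each part of the noise.

#### 7.2.1 From scores to privacy

**Lemma 7.3.** Suppose $q>0$ and $\log q$ is locally Lipschitz on lines parallel to $v$. Let $\zeta$ be the score along $v$. For $|h|\le\varepsilon$,
$$D_\lambda(Y+hv\,\|\,Y)\le\frac{\varepsilon\,[\zeta]_\kappa}{1-1/\lambda}.$$

*Proof.* For $\lambda=\infty$, integrate the score along lines. Otherwise let $f(s)=\log q(y-shv)$ and $\theta=\log\frac\lambda{\lambda-1}\ge1/\lambda$. The measure $\pi(ds)=(\lambda-1)\theta e^{\theta s}ds$ is a probability measure on $[0,1]$, and
$$\lambda f(1)-(\lambda-1)f(0)=\int(f+f'/\theta)\,d\pi .$$
Since $|h|/\theta\le\kappa$, Jensen's inequality gives
$$q(y-hv)^\lambda q(y)^{1-\lambda}\le\int q(y-shv)\,e^{\kappa|\partial_v\log q(y-shv)|}\,\pi(ds).$$
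Integrating over $y$ gives $(\lambda-1)D_\lambda\le\kappa[\zeta]_\kappa$. ∎

#### 7.2.2 Gaussian noise with a rare Laplace term

**Lemma 7.4.** Let $\ell>0$, $0<\beta\le1$ and $w\ge\psi(\ell)$. Let $N$ be standard normal, $B\sim\mathrm{Bernoulli}(e^{-\ell})$ and $\Lambda$ standard Laplace, all independent. The score $\zeta$ of $\sqrt w(N+\beta B\Lambda)$ along $v=\beta$ satisfies
$$[\zeta]_\kappa\le\frac{\sqrt{\psi(\ell)}+11}{\sqrt w}.$$

*Proof.* The variable $N+\beta B\Lambda$ has density $q=(1-e^{-\ell})\varphi+e^{-\ell}g$, where $\varphi$ is the standard normal density and $g$ is the density of $N+\beta\Lambda$. We have $|g'|\le g/\beta$. By Jensen's inequality, $g(0)\ge e^{-1}\varphi(0)$. Hence $g(x)\ge\varphi(0)e^{-1-|x|/\beta}$, and
$$\beta\frac{|q'(x)|}{q(x)}\le1+\beta|x|\min\big\{1,\ e^{\ell+1+|x|/\beta-x^2/2}\big\}.$$
Put $a=\sqrt{2\ell}$. If $|x|\ge a+4/\beta$, the last term is at most $e^{\ell+2|x|/\beta-x^2/2}\le1$. Otherwise it is at most $4+\min\{|x|,a\}$. Thus
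$$\sqrt w\,|\zeta|\le5+T,\qquad T=\min\{|N+\beta B\Lambda|,a\}.$$
This settles the case $\kappa=\infty$, where $\psi(\ell)=a^2$.

For $\kappa<\infty$, let $s=\kappa/\sqrt w$ and $\Phi=\max_{0\le t\le a}(st-t^2/2)\ge0$, attained at $t_*$. On $[0,a]$ we have $st-t^2/2\le\Phi-(t-t_*)^2/2$ and $\Pr(T>t)\le2e^{-t^2/2}$. Therefore
$$\mathbb Ee^{sT}=1+\int_0^ase^{st}\Pr(T>t)\,dt\le1+2\sqrt{2\pi}\,se^\Phi\le e^{6s+\Phi}.$$
The definition of $\psi$ gives $t\le\sqrt{\psi(\ell)}\,(1+t^2/(2\kappa))$ on $[0,a]$. So $st\le\sqrt{\psi(\ell)/w}\,(\kappa+t^2/2)$. Since $w\ge\psi(\ell)$, it follows that $\Phi\le\kappa\sqrt{\psi(\ell)/w}$. Finally, $\kappa[\zeta]_\kappa\le11s+\Phi$. ∎

#### 7.2.3 A scale concealed by the prior

**Lemma 7.5.** Let $b\ge4$, $\kappa\ge1/2$ and $1\le k\le\max\{S,S^2/\kappa\}/b^4$. Let $W$ be exponential with mean $2b^2$ and let $\xi,\xi'\sim\mathcal N(0,I_k)$, all independent. For a unit vector $v$, the score $\zeta$ of
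$$Y=\sqrt W\xi'+\sqrt S(I-vv^\top)\xi$$
along $v$ satisfies $[\zeta]_\kappa\le20/b$.

*Proof.* Write $Y=(t,y)$, with $t$ along $v$ and $y\in\mathbb R^{k-1}$. Let $\varphi_\omega$ be the $\mathcal N(0,\omega)$ density. The density of $Y$ is proportional to $\int_0^\infty\varphi_\omega(t)f_y(\omega)\,d\omega$, where
$$f_y(\omega)=e^{-\omega/(2b^2)}(S+\omega)^{-(k-1)/2}\exp\Big(-\frac{\|y\|^2}{2(S+\omega)}\Big).$$
For $t\ne0$ we have $|\zeta|=|t|\,\mathbb E[1/W\mid t,y]$. Also
$$-2(\log f_y)'(\omega)=\frac1{b^2}+\frac{(k-1)(S+\omega)-\|y\|^2}{(S+\omega)^2}. \tag{13}$$

We compare the posterior of $W$ with the density proportional to $\varphi_\omega(t)e^{-a^2\omega/2}$, whose expectation we denote by $\mathbb E_a$. Differentiating the identity $\int_0^\infty\varphi_\omega(t)e^{-a^2\omega/2}d\omega=e^{-a|t|}/a$ in $t$ and in $a$ gives
$$|t|\,\mathbb E_a[1/W]=a,\qquad\mathbb E_aW=|t|/a+1/a^2. \tag{14}$$
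Suppose (13) is at most $a^2$ on an interval. Then the ratio of the posterior to the comparison density is nondecreasing there. Conditioned on that interval, the posterior mean of $1/W$ is therefore at most its mean under $\mathbb E_a$.

Expression (13) is always at most $b^{-2}+k/S$. So $|\zeta|\le\sqrt{b^{-2}+k/S}$, and the log-density is Lipschitz in $t$. If $k\le S/b^4$, this gives $|\zeta|\le2/b$ and we are done.

Otherwise $\kappa<\infty$ and $k\le S^2/(\kappa b^4)$. Put
$$\Delta=\Big(k-1-\frac{\|y\|^2}S\Big)_+,\qquad\omega_0=2b(|t|+b),\qquad a^2=\frac1{b^2}+\frac\Delta S+\frac{k\omega_0}{S^2}.$$
Then (13) is at most $a^2$ on $(0,\omega_0]$. Since $a\ge1/b$, (14) and Markov's inequality show that the comparison density gives this interval mass at least $1/2$. Thus
$$\mathbb E[1/W\mid t,y]\le\mathbb E[1/W\mid t,y,W\le\omega_0]\le\mathbb E_a[1/W\mid W\le\omega_0]\le2a/|t| .$$
Using $\sqrt{b^{-2}+x}\le1/b+bx/2$, we obtain
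$$|\zeta|\le\frac2b+\frac{b\Delta}S+\frac{2kb^2(|t|+b)}{S^2}. \tag{15}$$

Under the law of $Y$, the variable $t$ is Laplace with scale $b$. Moreover $\|y\|^2=(S+W)\chi^2$, where $\chi^2$ has $k-1$ degrees of freedom and is independent of $t$. So $\Delta\le\Delta'=(k-1-\chi^2)_+$. By (F2), $\Pr(\Delta'>x)\le e^{-x^2/(4k)}$. Hence, for $s\ge0$,
$$\mathbb Ee^{s\Delta'}\le1+s\sqrt{4\pi k}\,e^{ks^2}\le e^{4s\sqrt k+ks^2}.$$
Also $\mathbb Ee^{s'(|t|+b)}\le e^{3s'b}$ whenever $0\le s'b\le1/2$. Apply these bounds to (15) with $s=\kappa b/S$ and $s'=2\kappa kb^2/S^2\le2/b^2$. By independence,
$$[\zeta]_\kappa\le\frac2b+\frac4{b\sqrt\kappa}+\frac1{b^2}+\frac6{\kappa b}\le\frac{20}b .\qquad∎$$

#### 7.2.4 Proof of Theorem 4.1

**Privacy.** Fix $i$. Write $\Pi u_i=\alpha v$ and $\Pi^\perp u_i=\beta v'$, with $v,v'$ unit vectors and $0\le\alpha,\beta\le1$. If $\alpha$ or $\beta$ is zero, omit the corresponding term below.

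The range of $\Pi-vv^\top$ is orthogonal to $u_i$, so $P_i\succeq\Pi-vv^\top$. Therefore $Y_i+hu_i$ is distributed as the sum of three independent terms:

1. $\sqrt W\,\Pi\xi'+\sqrt S(\Pi-vv^\top)\xi+h\alpha v$;
2. $\big(\sqrt w(N+\beta B_i\Lambda_i)+h\beta\big)v'$, where $N=\langle\xi'',v'\rangle$;
3. a remainder whose law does not depend on $h$.

We have $\kappa>L>1/2$. If $k\ge1$, then $K>1$, so $K=\max\{S,S^2/\kappa\}$. Thus Lemma 7.5 applies to the first term, and Lemma 7.4 applies to the second. By Lemma 7.3, (F1) and the choice of $w$,
$$D_\lambda(Y_i+hu_i\,\|\,Y_i)\le\frac\varepsilon{1-1/\lambda}\Big(\frac{20}b+\frac{\sqrt{\psi(\ell)}+11}{\sqrt w}\Big)=\varepsilon .$$
So $G$ is admissible.

**Utility.** The noise is centered, with
$$\operatorname{Cov}G=2b^2\,\Pi+w\big(\Pi^\perp+2e^{-\ell}\,\Pi^\perp U^\top U\,\Pi^\perp\big).$$
Since $\operatorname{tr}U^\top U=n$, any eigenvalue of $U^\top U$ after the first $k$ is at most $n/(k+1)\le b^4e^L$. Hence
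$$\operatorname{Cov}G\preceq\max\{2b^2,\ w(1+2/b)\}\,I .$$

Recall that $L/2\le\Psi\le2L$ and $L\ge\log2$. So $2b^2\le\Psi+C\sqrt L$. Next, $\psi(\ell)\le\Psi+10\log b$ gives $\sqrt{\psi(\ell)}\le\sqrt\Psi+C$. Since $\lambda\ge\kappa>L$,
$$1/\lambda+20/b\le\min\{3/4,\ C/\sqrt L\}.$$
It follows that $\sqrt w\le\sqrt\Psi+C$, and therefore $w(1+2/b)\le\Psi+C\sqrt L$. Each $u_i$ is a unit vector, so this bounds the error at every index. ∎

### 7.3 Proof of Proposition 5.1

Measure time in units of $l$, and let $g(t)=e^{-t^2/2}$. Changing the secret at time $s$ by $h$ translates the conditional law of the trace by $h\,g(\cdot-s)$. With independent standard Laplace variables $\Lambda_{a,j}$, add the noise
$$\mathcal G(t)=\sum_{a\in\mathbb Z}\sum_{j\ge0}\frac2{j!}\,\Lambda_{a,j}\,g^{(j)}(t-a).$$
Cramér's bound for Hermite polynomials (Abramowitz and Stegun, 1964, 22.14.17) gives $g^{(j)}(x)^2\le1.2\,j!\,e^{-x^2/2}$. So at each timestamp the series converges in $L^2$ and almost surely, and
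$$\mathbb E\,\mathcal G(t)^2\le9.6\sum_j\frac1{j!}\sum_ae^{-(t-a)^2/2}\le9.6\,e\,(1+\sqrt{2\pi})<100 .$$

Let $a$ be an integer nearest to $s$. Taylor expansion gives
$$g(t-s)=\sum_{j\ge0}\frac{(a-s)^j}{j!}\,g^{(j)}(t-a).$$
Adding $h\,g(\cdot-s)$ to the noise therefore amounts to shifting each $\Lambda_{a,j}$ by $h(a-s)^j/2$. These shifts have total absolute value at most $|h|\le\varepsilon$, so they change every probability by a factor of at most $e^\varepsilon$. This proves $(\varepsilon,\infty)$-CIP.

The order of $\mathrm{OPT}(\Sigma)$ now follows from Proposition 2.1 and Lemma 3.3. ∎
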